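\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}[2]{\mathrm{TV}(#1,#2)}

\title{A Short Proof of the Finite-Sample Guarantee for\\
Risk-Averse Inference-Time Diffusion Model Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse inference-time alignment guides a frozen diffusion model with two
learned objects: a threshold for the Conditional Value-at-Risk (CVaR) and a
family of value functions. Liang and Yu recently proved a finite-sample
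total-variation bound for the resulting sampler. We give a short proof of their
theorem, including both sample-complexity statements on which it rests, for the
same algorithms and under the same assumptions. Their threshold oracle is a
special case of their value regression, so one exponential-moment estimate
controls all statistical error, with no discretization. The sampling error then
follows from a direct calculation, which also improves their factor $e^{\xi/2}$
to $e^{\xi/4}$, where $\xi$ is the scaled range of the cost. Beyond elementary
calculus and probability, we use only Pinsker's inequality.
\end{abstract}

\section{Introduction}

A pretrained diffusion model \cite{ho} can be adapted to a downstream cost
without retraining, by reweighting each denoising step with a value function
\cite{svdd}. When rare, expensive outputs matter, it is natural to penalize the
CVaR of the cost \cite{ru} along with its mean. Liang and Yu \cite{ly} showed how
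to do this at inference time. They choose the CVaR threshold by ternary search on
a Monte Carlo objective and fit the value functions by least squares. Their main
theorem \cite[Theorem~4]{ly} bounds the total-variation (TV) distance from the
sampler's output to the regularized optimum.

Their proof, the only one we know, has many parts. The threshold and the value
functions receive separate concentration arguments, with two applications of
Bernstein's inequality and three grids between them. The value error is then
propagated by an imported bound on the Kullback--Leibler (KL) divergence of
exponential tilts, followed by a change of measure. The threshold error is
propagated by differentiating along a path of tilted distributions. We therefore
ask:

\begin{center}
\emph{Does the whole guarantee follow from \underline{one concentration
estimate} and \underline{elementary inequalities}?}
\end{center}

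\subsection{Our Contributions}

We show that it does. Three changes account for the simplification.

\noindent\textbf{One estimation problem in place of two.}
A sample mean is a least-squares fit by a constant. The guarantee for the
threshold oracle is therefore an instance of the guarantee for value estimation,
and needs no concentration argument of its own.

\noindent\textbf{Uniformity by averaging.}
We average one exponential moment over the regression coefficients and the
threshold together, and apply Markov's inequality. This replaces the grids and
the transfer of approximate minimizers to them.

\noindent\textbf{Direct bounds on the sampling error.}
We compute the path KL divergence under the target law, where
$\log y\le y-1$ removes every normalizing constant of the sampler. No comparison
lemma for tilts is needed, and the bound improves. The effect of the threshold
error takes one line, by Pinsker's inequality in both directions.

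\subsection{Related Work}

\paragraph{Guarantees for alignment.}
CVaR objectives were used for fine-tuning in \cite{fdc,wang}. The inference-time
framework, the algorithms and the theorems considered here are due to Liang and
Yu \cite{ly}. We keep their split of the TV error into two terms, their variance
bound for the excess loss, and their conversion of regression error into value
error. Like them, we follow Madhow et al.\ \cite[Theorem~3.1]{lcb} in applying
Pinsker's inequality to the path KL divergence, but we estimate that divergence
differently. Sampling with inexact values under other error conditions is
studied in \cite{rohatgi,zhu}.

\paragraph{Origins of the tools.}
The individual devices below are known. Exponential moments of the excess loss,
averaged over a prior, are a standard route to fast rates \cite{zhang,erven}.
Bounding an average from below on a shrunken copy of the domain is the argument
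of Blum and Kalai \cite{bk}. The guarantee for inexact ternary search is due to
Cohen et al.\ \cite[Lemma~33]{cohen}; it is cited in \cite{ly} and proved here.
The formula for the KL divergence of a tilt from which we start is standard (see,
e.g., the proof of \cite[Lemma~A.4]{liu}). It is also known that the TV distance
is at most a quarter of the range of the log density ratio; see \cite{cf} for the
sharp form.

\section{Background}

We recall the setting of \cite{ly}, mostly in its notation. We write
$\TV{P}{Q}=\sup_A|P(A)-Q(A)|$, so that Pinsker's inequality
\cite[Lemma~2.5]{tsybakov} reads $2\,\TV{P}{Q}^2\le\KL{P}{Q}$.

\subsection{Risk-Averse Inference-Time Alignment}

The pretrained model is a Markov chain $x_{T+1},x_T,\dots,x_0$ started at a
deterministic state $x_{T+1}$, with kernels $\mu_t(\dd x_{t-1}\mid x_t)$, path
law $q$ and marginals $q_t$. The kernels of a diffusion model are Gaussian, but
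we allow arbitrary ones. Outputs are scored by a cost $c$.

\begin{assumption}\label{as:bounded}
There are real numbers $l<u$ with $l\le c\le u$ on the support of $q_0$.
\end{assumption}

Values off the support play no role, so we take these bounds to hold everywhere.
Fix $\alpha>0$, $\beta\in(0,1)$, $\lambda\in[0,1]$, $\kappa\ge0$ and
$\eta_c\in[l,u]$. The regularized mean--CVaR problem is to minimize, over path
laws $\pi$ and thresholds $\eta\in\mathbb R$,
\begin{equation}\label{eq:objective}
\E_\pi[c_{\lambda,\eta}(x_0)]+\alpha\KL{\pi}{q}+\frac\kappa2(\eta-\eta_c)^2,
\qquad
c_{\lambda,\eta}:=(1-\lambda)c+\lambda\eta+\frac{\lambda(c-\eta)^+}{1-\beta}.
\end{equation}
Put $a_\eta:=(1-\lambda)l+\lambda\eta$ and
$\xi:=\frac{2(u-l)}{\alpha}\bigl(1-\lambda+\frac{\lambda}{1-\beta}\bigr)$, and
define
\begin{equation}\label{eq:Y}
Y_\eta:=e^{-(c_{\lambda,\eta}-a_\eta)/\alpha}
=\exp\Bigl(-\frac{(1-\lambda)(c-l)}{\alpha}
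-\frac{\lambda(c-\eta)^+}{\alpha(1-\beta)}\Bigr),
\end{equation}
\[
f_{t,\eta}(x_t):=\E_q[Y_\eta(x_0)\mid x_t],\qquad
Z_\eta:=\E_{q_0}Y_\eta,\qquad
V^*_{t,\eta}:=a_\eta-\alpha\log f_{t,\eta}.
\]
For $\eta\in[l,u]$, each of $Y_\eta$, $f_{t,\eta}$ and $Z_\eta$ lies in
$[e^{-\xi/2},1]$.

Let $P_\eta$ be the chain guided by the exact value functions $V^*_{t,\eta}$. Its
kernels are
$\mu_t(\dd x_{t-1}\mid x_t)\,f_{t-1,\eta}(x_{t-1})/f_{t,\eta}(x_t)$. The ratios
telescope, so $P_\eta=Y_\eta\,q/Z_\eta$, and
\begin{equation}\label{eq:marginal}
\text{the law of $x_t$ under $P_\eta$ is }\ f_{t,\eta}\,q_t/Z_\eta .
\end{equation}
In particular its output law is $p^*_\eta:=Y_\eta\,q_0/Z_\eta$. The objective
\eqref{eq:objective} equals $\alpha\KL{\pi}{P_\eta}+G(\eta)$, where
\begin{equation}\label{eq:G}
G(\eta):=a_\eta-\alpha\log Z_\eta+\frac\kappa2(\eta-\eta_c)^2
=-\alpha\log\E_{q_0}e^{-c_{\lambda,\eta}/\alpha}+\frac\kappa2(\eta-\eta_c)^2 .
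\end{equation}
The target is therefore $p^*_{\eta^*_\kappa}$, where $\eta^*_\kappa$ minimizes
$G$.

Given estimates $\widehat V_{t,\eta}$ for $1\le t\le T$, set
$\widehat V_{0,\eta}:=c_{\lambda,\eta}$. \emph{Exact tilted-transition sampling}
runs the chain $\widehat P_\eta$ whose kernels are proportional to
$\mu_t(\dd x_{t-1}\mid x_t)\,e^{-\widehat V_{t-1,\eta}(x_{t-1})/\alpha}$ for
$t=T+1,\dots,1$. We denote its output law by $\hat p_\eta$.

\subsection{Ternary Search with an Inexact Oracle}

Draw $x_0^1,\dots,x_0^N$ independently from $q_0$. The oracle $\widehat G$ is
obtained from \eqref{eq:G} by replacing $Z_\eta$ with
$\frac1N\sum_iY_\eta(x_0^i)$. It is minimized as follows.

\begin{alg}[CVaR-Optimizer \cite{ly,cohen}]\label{alg:search}
Given a Lipschitz bound $L_\kappa$ and a target error $\epsilon$, start with the
interval $[l,u]$ and query $\widehat G$ at the incumbent $\hat\eta=l$. Repeat the
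following steps $\lceil\log_{3/2}(L_\kappa(u-l)/\epsilon)\rceil$ times, and
return $\hat\eta$.
\begin{enumerate}
\item Query $\widehat G$ at the points $z_l<z_u$ that trisect the interval.
\item If $\widehat G(z_l)\le\widehat G(z_u)$, discard the points right of $z_u$
and select $z_l$. Otherwise discard the points left of $z_l$ and select $z_u$.
\item Replace $\hat\eta$ by the selected point if the oracle value there is at
most $\widehat G(\hat\eta)$.
\end{enumerate}
\end{alg}

The output thus minimizes $\widehat G$ among all queried points.

\section{Theoretical Guarantees}

Theorems~\ref{thm:value}, \ref{thm:threshold} and \ref{thm:main} below are
Theorems~3, 2 and 4 of \cite{ly}, the last with a smaller bound. Value estimation
comes first because the threshold guarantee is derived from it. Throughout,
``sufficiently small'' means below a positive number that depends only on the
fixed problem parameters, and not on $\delta$ or $T$.

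\subsection{Value Estimation Guarantees}

For each $t=1,\dots,T$, let $(x_t^i,x_0^i)_{i\le N}$ be independent copies of
$(x_t,x_0)$ under $q$, and let $\phi_t$ be a fixed feature map with values in
$[-1,1]^F$. The regression class and the empirical loss are
\[
\mathcal F_t:=\bigl\{g_\theta=\mathrm{clip}_{[e^{-\xi/2},1]}(\theta^\top\phi_t):
\theta\in[-1,1]^F\bigr\},\qquad
\widehat{\mathcal L}_{t,\eta}(g):=\frac1N\sum_{i=1}^N
\bigl(g(x_t^i)-Y_\eta(x_0^i)\bigr)^2 .
\]

\begin{theorem}[Value estimation]\label{thm:value}
Under Assumption~\ref{as:bounded}, let $\delta\in(0,1)$ and let $\eps_v>0$ be
sufficiently small. For all $t=1,\dots,T$ and $\eta\in[l,u]$, assume that
$f_{t,\eta}\in\mathcal F_t$, let $\hat f_{t,\eta}\in\mathcal F_t$ satisfy
\begin{equation}\label{eq:erm}
\widehat{\mathcal L}_{t,\eta}(\hat f_{t,\eta})
\le\min_{g\in\mathcal F_t}\widehat{\mathcal L}_{t,\eta}(g)
+\frac{\eps_v^2e^{-\xi}}{8(1+\alpha^2)},
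\end{equation}
and set $\widehat V_{t,\eta}:=a_\eta-\alpha\log\hat f_{t,\eta}$. If
\[
N\ge\frac{C}{\eps_v^2}\log\frac{T}{\delta\eps_v},
\qquad C:=192(F+1)\alpha^2e^{\xi},
\]
then, with probability at least $1-\delta$, the bound
$\|\widehat V_{t,\eta}-V^*_{t,\eta}\|_{L_2(q_t)}\le\eps_v$ holds for all these
$t$ and $\eta$ simultaneously.
\end{theorem}

Appendix~\ref{app:value} gives the proof. The population excess loss minus twice
the empirical one, suitably scaled, has exponential moment at most one. A large
value at one parameter would persist on a small box, and Markov's inequality for
the average over all parameters makes this unlikely.

\subsection{Threshold Optimization Guarantees}

\begin{theorem}[Threshold optimization]\label{thm:threshold}
Under Assumption~\ref{as:bounded}, let $G$ be $m_\kappa$-strongly convex on
$[l,u]$ with $m_\kappa>0$. Let $\delta\in(0,1)$, let $\eps_\eta>0$ be
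sufficiently small, and put $L:=\lambda\max\{1,\beta/(1-\beta)\}$,
$L_\kappa:=L+\kappa(u-l)$,
\[
K:=\Bigl\lceil\log_{3/2}\frac{8L_\kappa(u-l)}{m_\kappa\eps_\eta^2}\Bigr\rceil,
\qquad
J:=\Bigl\lceil\frac{32L(u-l)}{m_\kappa\eps_\eta^2}\Bigr\rceil+1 .
\]
Algorithm~\ref{alg:search} with target error $\epsilon=m_\kappa\eps_\eta^2/8$
makes at most $1+2K$ oracle calls. If
\[
N\ge\frac{4C_G}{m_\kappa^2\eps_\eta^4}\log\frac{2J}{\delta},
\qquad C_G:=12288\,\alpha^2e^{\xi},
\]
then $|\hat\eta-\eta^*_\kappa|\le\eps_\eta$ with probability at least $1-\delta$.
\end{theorem}

Appendix~\ref{app:threshold} obtains this from Theorem~\ref{thm:value} with a
single constant feature. The statements in \cite{ly} ask only that $C_G$ depend
on $\alpha,\beta,\lambda,l,u$, and that $C$ depend on these and $F$. We have not
optimized either constant; the separate argument in the appendix of \cite{ly}
yields a smaller $C_G$, of order at most $\alpha^2e^{\xi/2}$.

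\subsection{End-to-End Sampling Guarantees}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\widehat V_{t,\eta}$ and $\hat\eta$ be obtained under the hypotheses of
Theorems~\ref{thm:value} and~\ref{thm:threshold}, each with failure probability
$\delta/2$. With probability at least $1-\delta$, exact tilted-transition
sampling satisfies
\[
\TV{p^*_{\eta^*_\kappa}}{\hat p_{\hat\eta}}
\le\frac{e^{\xi/4}}{2\alpha}\sqrt T\,\eps_v
+\frac{\lambda\eps_\eta}{4\alpha(1-\beta)} .
\]
\end{theorem}

Appendix~\ref{app:main} bounds the two terms in turn. Since $\xi>0$, the result
implies \cite[Theorem~4]{ly}, which has $e^{\xi/2}$ in place of $e^{\xi/4}$. The
proof there splits $\delta$ in the same way, and the split at most doubles the
sample sizes. The two training samples need not be independent of each other.

\section{Conclusions}

The guarantee of Liang and Yu rests on one regression bound, uniform in the CVaR
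threshold, which controls both the value functions and the threshold oracle.
Everything after that bound is deterministic and elementary. The argument applies
to any Markov sampler, but it still needs bounded costs and a realizable
regression class.

\begin{thebibliography}{99}\small

\bibitem{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M. Stuart.
Importance sampling: intrinsic dimension and computational cost.
\emph{Statistical Science}, 2017.

\bibitem{bk}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 1999.

\bibitem{cohen}
M.~B. Cohen, Y.~T. Lee, G.~Miller, J.~Pachocki and A.~Sidford.
Geometric median in nearly linear time. In \emph{STOC}, 2016.

\bibitem{cf}
S.~N. Cohen and E.~Fausti.
Hyperbolic contractivity and the Hilbert metric on probability measures.
arXiv:2309.02413, 2023.

\bibitem{fdc}
R.~De~Santi, M.~Vlastelica, Y.-P. Hsieh, Z.~Shen, N.~He and A.~Krause.
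Flow density control: generative optimization beyond entropy-regularized
fine-tuning. In \emph{NeurIPS}, 2025.

\bibitem{erven}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and R.~C. Williamson.
Fast rates in statistical and online learning. \emph{JMLR}, 2015.

\bibitem{ho}
J.~Ho, A.~Jain and P.~Abbeel.
Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem{svdd}
X.~Li et al.
Derivative-free guidance in continuous and discrete diffusion models with soft
value-based decoding. In \emph{NeurIPS}, 2025.

\bibitem{ly}
Y.~Liang and X.~Yu.
Risk-averse inference-time diffusion model alignment with finite-sample
guarantees. arXiv:2610.17579, 2026.

\bibitem{liu}
A.~Liu.
Sharp sample complexity of KL-regularized reinforcement learning.
arXiv:2611.13480, 2026.

\bibitem{lcb}
S.~Madhow, Y.~Liang, N.~Shroff, Y.~Liang and Y.-X. Wang.
Learnable Chernoff baselines for provable inference-time alignment.
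In \emph{NeurIPS}, 2026. arXiv:2602.07738.

\bibitem{ru}
R.~T. Rockafellar and S.~Uryasev.
Conditional value-at-risk for general loss distributions.
\emph{Journal of Banking \& Finance}, 2002.

\bibitem{rohatgi}
D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski and D.~J. Foster.
Taming imperfect process verifiers: a sampling perspective on backtracking.
arXiv:2510.03149, 2025.

\bibitem{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{wang}
Z.~Wang, R.~De~Santi, X.~Mo, M.~M. Zavlanos, A.~Krause and K.~H. Johansson.
Efficient tail-aware generative optimization via flow model fine-tuning.
In \emph{ICML}, 2026.

\bibitem{zhang}
T.~Zhang.
Information-theoretic upper and lower bounds for statistical estimation.
\emph{IEEE Transactions on Information Theory}, 2006.

\bibitem{zhu}
Y.~Zhu and Y.~Lu.
On the power of (approximate) reward models for inference-time scaling.
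arXiv:2602.01381, 2026.

\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

Fix $t$ and drop it from the notation. By a union bound, it suffices to obtain
failure probability $\delta/T$. For $w=(\theta,\eta)$ in
$W:=[-1,1]^F\times[l,u]$, define
\[
R_w:=(g_\theta-Y_\eta)^2-(f_\eta-Y_\eta)^2
=(g_\theta-f_\eta)(g_\theta+f_\eta-2Y_\eta),
\qquad
\Psi(w):=\E R_w-2\,\widehat\E R_w,
\]
where $\widehat\E$ is the average over the $N$ sample pairs.

\paragraph{An exponential moment.}
Conditioning on $x_t$ gives $\E R_w=\|g_\theta-f_\eta\|_{L_2(q_t)}^2$. Since
$g_\theta,f_\eta,Y_\eta\in[0,1]$, we have $|R_w|\le1$ and $\E R_w^2\le4\E R_w$.
The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives
$\E e^{-R_w/8}\le1-\E R_w/16\le e^{-\E R_w/16}$. By independence,
\begin{equation}\label{eq:moment}
\E\,e^{N\Psi(w)/16}\le1\qquad\text{for every }w\in W.
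\end{equation}

\paragraph{Averaging over the parameters.}
Put $s:=\eps_v^2e^{-\xi}/(4\alpha^2)$ and $r:=\eps_v^3$. For small $\eps_v$ we
have $r\le1$ and $(12F+9\xi)r\le s$. Let $\nu$ be the uniform distribution on
$W$. For each $w\in W$, the box $(1-r)w+rW\subseteq W$ has $\nu$-measure
$r^{F+1}$. Moving from $w$ to a point of this box changes $g_\theta$ pointwise by
at most $2Fr$. By \eqref{eq:Y}, it changes $Y_\eta$, and hence $f_\eta$, by at
most $\frac{\lambda(u-l)r}{\alpha(1-\beta)}\le\xi r/2$. Squaring is $2$-Lipschitz
on $[-1,1]$, so $R_w$ changes by at most $(4F+3\xi)r$, and $\Psi$ by at most $s$.
Consequently,
\[
\sup_W\Psi>2s\quad\Longrightarrow\quad
\int_We^{N\Psi/16}\,\dd\nu\ge r^{F+1}e^{Ns/16}\ge\frac T\delta,
\]
where the last step uses the hypothesis on $N$, which reads
$Ns/16\ge3(F+1)\log\frac{T}{\delta\eps_v}$. By \eqref{eq:moment}, the integral
has mean at most one. Markov's inequality shows that $\sup_W\Psi\le2s$ with
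probability at least $1-\delta/T$.

\paragraph{The fitted values.}
On this event, take any $\eta\in[l,u]$ and choose $\theta$ with
$g_\theta=\hat f_\eta$. Since $f_\eta\in\mathcal F$, condition \eqref{eq:erm}
gives $\widehat\E R_w\le s$. Hence
$\|\hat f_\eta-f_\eta\|^2_{L_2(q_t)}=\Psi(w)+2\widehat\E R_w\le4s$. The logarithm
is $e^{\xi/2}$-Lipschitz on $[e^{-\xi/2},1]$, so
$\|\widehat V_\eta-V^*_\eta\|^2_{L_2(q_t)}\le4s\alpha^2e^\xi=\eps_v^2$. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

The algorithm runs for $K$ rounds, which gives the number of oracle calls. As a
function of $\eta$, the cost $c_{\lambda,\eta}$ has slope
$-\lambda\beta/(1-\beta)$ to the left of $c$ and slope $\lambda$ to the right.
The quantity $-\alpha\log\E_{q_0}e^{-c_{\lambda,\eta}/\alpha}$ is monotone in the
cost and commutes with adding a constant to it. Hence $G$ is $L_\kappa$-Lipschitz
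on $[l,u]$, decreases on $(-\infty,l]$ and increases on $[u,\infty)$. The
monotonicity is strict because strong convexity excludes $\lambda=\kappa=0$. So
$\eta^*:=\eta^*_\kappa$ is unique and lies in $[l,u]$.

\paragraph{The oracle is a regression.}
Suppose that $\lambda>0$. Apply Theorem~\ref{thm:value} with accuracy $\epsilon$
to the chain with $T=1$, a deterministic $x_1$ and $x_0\sim q_0$, using the
single feature $\phi_1\equiv1$. The class consists of the constants in
$[e^{-\xi/2},1]$. It contains the regression function $Z_\eta$, and its exact
least-squares fit is $\frac1N\sum_iY_\eta(x_0^i)$. The value error is therefore
$\widehat G(\eta)-G(\eta)$. Since $J\ge4L(u-l)/\epsilon\ge\epsilon^{-1/2}$ for
small $\epsilon$, the sample size is sufficient:
\[
N\ge\frac{768\alpha^2e^\xi}{\epsilon^2}\log\frac{2J}{\delta}
\ge\frac{384\alpha^2e^\xi}{\epsilon^2}\log\frac1{\delta\epsilon}.
\]
Thus, with probability at least $1-\delta$,
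\begin{equation}\label{eq:oracle}
|\widehat G-G|\le\epsilon\quad\text{on }[l,u].
\end{equation}
If $\lambda=0$, then $\widehat G-G$ is constant. Subtracting this constant from
$\widehat G$ changes no comparison in the algorithm, so we may again assume
\eqref{eq:oracle}.

\paragraph{The search.}
We claim that some queried point $z$ has $G(z)\le G(\eta^*)+2\epsilon$. The final
interval has length at most $\epsilon/L_\kappa$, and its left endpoint has been
queried. If $\eta^*$ is never discarded, take that endpoint. Otherwise, consider
the round that discards $\eta^*$. Let $z$ be the trisection point nearer to
$\eta^*$ and let $z'$ be the other one. Then $z$ lies between $z'$ and $\eta^*$,
with $|\eta^*-z|\le|z-z'|$ and $\widehat G(z')\le\widehat G(z)$. Convexity and
\eqref{eq:oracle} give
\[
G(z)-G(\eta^*)\le\frac{|\eta^*-z|}{|z-z'|}\bigl(G(z')-G(z)\bigr)\le2\epsilon,
\]
proving the claim. Finally, $\widehat G(\hat\eta)\le\widehat G(z)$, so strong
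convexity and \eqref{eq:oracle} yield
\[
\frac{m_\kappa}2(\hat\eta-\eta^*)^2\le G(\hat\eta)-G(\eta^*)
\le4\epsilon=\frac{m_\kappa}2\eps_\eta^2 .
\]
Hence $|\hat\eta-\eta^*|\le\eps_\eta$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

With probability at least $1-\delta$, the conclusions of
Theorems~\ref{thm:value} and~\ref{thm:threshold} both hold. Fix such training
data and write $\eta=\hat\eta$. The value bound is uniform on $[l,u]$, so it
applies to this $\eta$.

\paragraph{The value error.}
Drop the subscript $\eta$, and put $h_t:=\hat f_t(x_t)/f_t(x_t)$. The chains $P$
and $\widehat P$ have the same transition into $x_0$. For $1\le t\le T$, the
transition of $\widehat P$ into $x_t$ has density $h_t/\E_P[h_t\mid x_{t+1}]$
with respect to that of $P$. Therefore
\begin{align*}
\KL{P}{\widehat P}
&=\sum_{t=1}^T\E_P\bigl[\log\E_P[h_t\mid x_{t+1}]-\log h_t\bigr]
\overset{(i)}{\le}\sum_{t=1}^T\E_P[h_t-1-\log h_t]\\
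&\overset{(ii)}{=}\frac1Z\sum_{t=1}^T
\E_{q_t}\Bigl[\hat f_t-f_t-f_t\log\frac{\hat f_t}{f_t}\Bigr]
\overset{(iii)}{\le}\frac1{2Z}\sum_{t=1}^T
\|\log\hat f_t-\log f_t\|^2_{L_2(q_t)}
\le\frac{T\eps_v^2}{2Z\alpha^2}.
\end{align*}
Here $(i)$ is $\log y\le y-1$ and $(ii)$ is \eqref{eq:marginal}. Step $(iii)$ is
Taylor's bound $e^b-e^a-e^a(b-a)\le(b-a)^2/2$ for $a,b\le0$, at $a=\log f_t$ and
$b=\log\hat f_t$. Since $Z\ge e^{-\xi/2}$, Pinsker's inequality gives
\begin{equation}\label{eq:first}
\TV{p^*_\eta}{\hat p_\eta}\le\TV{P}{\widehat P}
\le\frac{e^{\xi/4}}{2\alpha}\sqrt T\,\eps_v .
\end{equation}

\paragraph{The threshold error.}
Let $p:=p^*_\eta$, $p':=p^*_{\eta^*_\kappa}$ and $\tau:=\TV{p}{p'}$. By
\eqref{eq:Y}, the function $\log(\dd p/\dd p')$ is a constant plus
$\frac{\lambda}{\alpha(1-\beta)}\bigl[(c-\eta^*_\kappa)^+-(c-\eta)^+\bigr]$. The
bracket lies between $0$ and $\eta-\eta^*_\kappa$, so this function takes values
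in an interval of length $D:=\frac{\lambda\eps_\eta}{\alpha(1-\beta)}$. The
positive and negative parts of $p-p'$ each have mass $\tau$. Pinsker's inequality
in both directions now gives
\[
4\tau^2\le\KL{p}{p'}+\KL{p'}{p}
=\int\log\frac{\dd p}{\dd p'}\,\dd(p-p')\le D\tau .
\]
Thus $\tau\le D/4$. Together with \eqref{eq:first} and the triangle inequality,
this proves the theorem. \qed

\begin{remark}[Exact tilting as a limit]
Liang and Yu also identify exact tilting with the limit of the SVDD sampler
\cite{svdd} as the number $M$ of candidates grows. Theorem~\ref{thm:main} does
not use this fact, which follows from a standard importance-sampling estimate
(see \cite{agapiou} for sharper ones). SVDD draws $X_1,\dots,X_M$ independently
from $\mu_{t+1}(\cdot\mid x_{t+1})$ and selects one with probability proportional
to $\hat f_t(X_i)$, where $\hat f_0:=Y_\eta$. If a set $A$ has probability $\rho$
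under the exactly tilted kernel, then its probability under SVDD is
\[
\rho+\E\left[\frac{\sum_i\hat f_t(X_i)\,(\mathbf 1_A(X_i)-\rho)}
{\sum_i\hat f_t(X_i)}\right].
\]
The terms of the numerator are independent, centered and bounded by one, and the
denominator is at least $Me^{-\xi/2}$. The two kernels are therefore within
$e^{\xi/2}/\sqrt M$ in TV. Coupling the chains step by step shows that using $M$
candidates adds at most $(T+1)e^{\xi/2}/\sqrt M$ to the bound of
Theorem~\ref{thm:main}.
\end{remark}

\end{document}
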